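# A-POSTERIORI-STEERED $p$-ROBUST MULTIGRID ON GRADED MESHES: THE SHARP EXPONENT OF THE NUMBER OF LEVELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multigrid solver of [A. Miraçi, J. Papež, and M. Vohralík, *SIAM J. Sci. Comput.*, 43 (2021), pp. S117–S145] for diffusion problems discretized by conforming finite elements of degree $p\ge1$. On each of its $J$ levels, it smooths on all vertex patches and performs a line search. Under minimal regularity, its contraction factor $\alpha$ was known to satisfy $(1-\alpha^2)^{-1}\lesssim J^2$ on quasi-uniform and graded bisection hierarchies. We prove $(1-\alpha^2)^{-1}\lesssim J$ on every nested shape-regular hierarchy with bounded refinement strength. The exponent one is optimal in this class: for each $s<1$, we construct a two-dimensional coefficient, with contrast depending on $s$, and newest vertex bisection hierarchies for which $(1-\alpha^2)^{-1}\ge J^s$. For hierarchies with one bisection per level and $N$ elements, we improve the upper bound to $\log N$ in three dimensions, and to $\log^2N$ in two dimensions if the elements are at most algebraically small in $N$. Without this last restriction, growth like a power of $J$ occurs even for the Poisson problem on a triangle. The upper bounds are independent of all polynomial degrees and hold for bounded measurable coefficients, with constants depending on the contrast. All results have an equivalent form for the built-in estimator of the algebraic error.

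**Key words.** multigrid method, graded meshes, a posteriori error estimate, $p$-robustness, optimal step-sizes, lower bounds

**AMS subject classifications.** 65N55, 65N30, 65F10, 65N15, 65N50

## 1. Introduction

Multigrid methods are valued for convergence rates that depend little, or not at all, on the number of mesh levels; see Bramble et al. [2] and Xu [17]. On locally refined meshes, one can smooth either on the whole mesh of each level or only where the mesh has just changed. The first option costs more per cycle, but it is simple and is used in large parallel computations; cf. Munch et al. [12].

In this work, we determine how much smoothing everywhere can cost in terms of *convergence*. We consider the solver of Miraçi, Papež, and Vohralík [11], without modification. It consists of a coarse solve followed, on each level $j=1,\dots,J$, by one block-Jacobi step with an optimal step-size. In the energy norm, its iterates satisfy

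$$\|u_J-u_J^{i+1}\|_A^2=\|u_J-u_J^i\|_A^2-(\eta^i_{\rm alg})^2, \tag{1.1}$$

where $u_J$ is the finite element solution and $\eta^i_{\rm alg}$ is a computable estimator. A bound on the contraction factor $\alpha$ is therefore the same as a bound of the error by the estimator. The main theorem of [11] gives, independently of the polynomial degree,

$$(1-\alpha^2)^{-1}\lesssim J^2 \tag{1.2}$$

on quasi-uniform hierarchies and on graded hierarchies with one bisection per level; see [11, Theorem 6.5 and (10.10)]. This is called linear dependence in [11], since the error is at most $CJ\eta^i_{\rm alg}$. For quasi-uniform meshes and $H^2$-regular problems, [11] also gives a $J$-independent bound, which we do not revisit.

We prove three results. First, (1.2) improves to $(1-\alpha^2)^{-1}\lesssim J$ on all shape-regular hierarchies with bounded refinement strength. Second, with one bisection per level, it improves to $(1-\alpha^2)^{-1}\lesssim\log(\#\mathcal T_0+J)$ in three dimensions. In two dimensions, we obtain a squared logarithm for algebraically graded meshes. Third, we give two-dimensional *lower bounds*. No estimate $CJ^s$ with $s<1$ holds for all coefficients and all hierarchies of the first result, even if $C$ may depend on the coefficient. Moreover, a power of $J$ is unavoidable already for the Laplacian on a convex domain with one bisection per level.

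Level-independent results on general bisection meshes concern *local* smoothing; see Wu and Chen [16] and Chen, Nochetto, and Xu [3]. The closest work is Innerberger et al. [9], continued in Hilbert, Miraçi, and Praetorius [8]. There, robustness in $J$ and $p$ is obtained for piecewise Lipschitz coefficients by changing the solver of [11]: the intermediate levels are of lowest order, they smooth only on modified patches, and their step-sizes are capped. The cap is also used by Faustmann et al. [5], who note that a uniform upper bound for their optimal step-sizes is not known. For the original solver on graded meshes, we know of no improvement of (1.2) and of no lower bound. A logarithmic worst-case example for successive over-relaxation on general matrices is due to Oswald [13].

Relative to [11] and [9], our contributions are as follows. (1) The bound of order $J$ needs neither quasi-uniformity nor a bisection structure. Its short proof adapts to line search and high order the argument of [2] for linear V-cycles. (2) The logarithmic bounds rest on a selection of levels according to the computed residuals, and need no bound on the step-sizes. (3) The lower bounds identify the optimal exponent. They also show that the $J$-robustness of [9] is false for the solver of [11], so that some modification of that solver is necessary.

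Section 2 gives the setting and section 3 explains the mechanism behind the results. Section 4 recalls the solver and its estimator, and section 5 states the main results. The upper bounds are proved in section 6 and the lower bounds in section 7. Section 8 concludes.

## 2. Setting

### 2.1. Model problem and finite element discretization

Let $\Omega\subset\mathbb R^d$, $d\in\{1,2,3\}$, be a bounded Lipschitz polytope and let $f\in L^2(\Omega)$. Let $\mathcal K$ be a measurable symmetric matrix field, scaled so that its eigenvalues lie in $[\kappa^{-1},1]$. We call $\kappa$ the contrast. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2(\Omega)$ product and norm, and set

$$A(v,w):=(\mathcal K\nabla v,\nabla w),\qquad \|v\|_A^2:=A(v,v).$$

Orthogonality always refers to $A$, and $P_Z$ is the orthogonal projection onto a subspace $Z$. With the space $V_J$ defined below, the discrete solution $u_J\in V_J$ satisfies $A(u_J,v)=(f,v)$ for all $v\in V_J$.

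### 2.2. A hierarchy of meshes and spaces

Let $\mathcal T_0,\dots,\mathcal T_J$, $J\ge1$, be nested matching simplicial meshes of $\Omega$. Consecutive meshes may coincide. We put $N:=\#\mathcal T_J$, and denote by $h_j$ the *function* equal to $h_T:=\operatorname{diam}T$ on each $T\in\mathcal T_j$. For degrees $1=p_0\le p_1\le\dots\le p_J=p$, let

$$V_j:=\mathbb P_{p_j}(\mathcal T_j)\cap H_0^1(\Omega),\qquad V_j^{\mathbf a}:=\mathbb P_{p_j}(\mathcal T_j)\cap H_0^1(\omega_j^{\mathbf a}).$$

Here $\mathbf a$ runs over the set $\mathcal V_j$ of vertices of $\mathcal T_j$, and $\omega_j^{\mathbf a}$ is the patch of elements around $\mathbf a$. The hat functions are denoted by $\psi_{\mathbf a}$.

## 3. Motivation: Alignment of the levelwise corrections

This section is heuristic and is not used in the proofs. The squared error decreases by the sum of the squared norms of the levelwise corrections. If these corrections are nearly orthogonal, the iterate cannot move far without reducing the error. If they are aligned, then $J$ corrections of size $1/J$ move it by a unit distance and reduce the squared error by only $1/J$.

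Graded meshes make alignment possible. A Jacobi step resembles a time step for $\partial_te=h_j^2\nabla\cdot(\mathcal K\nabla e)$. The error hardly moves where the mesh is very fine, so repeated smoothing acts like an exact solve in the space of functions vanishing there. Refinement changes this space in two opposite ways: it adds degrees of freedom, and it enlarges the region where the error is frozen. Our lower bounds alternate these two effects. Our logarithmic upper bounds show that alignment is limited as long as the mesh changes slowly and the residual does not become much smaller.

## 4. Multilevel solver and a posteriori estimator

We describe one step of [11, Definitions 4.1 and 5.1] in terms of the error. All quantities are computable from the residual.

**Definition 4.1** (solver step and estimator). *Given $u_J^i\in V_J$, let $e=e_{-1}:=u_J-u_J^i$.*

1. *Set $\delta_0:=P_{V_0}e$ and $e_0:=e-\delta_0$.*
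2. *For $j=1,\dots,J$, set*
$$\rho_j:=\sum_{\mathbf a\in\mathcal V_j}P_{V_j^{\mathbf a}}e_{j-1},\qquad\lambda_j:=\frac{A(e_{j-1},\rho_j)}{\|\rho_j\|_A^2},\qquad\delta_j:=\lambda_j\rho_j,\qquad e_j:=e_{j-1}-\delta_j,$$
*with $\lambda_j:=1$ if $\rho_j=0$.*
3. *Set $u_J^{i+1}:=u_J^i+\sum_{j=0}^J\delta_j$, $\eta_j:=\|\delta_j\|_A$, and $\eta=\eta^i_{\rm alg}:=\big(\sum_{j=0}^J\eta_j^2\big)^{1/2}$.*

We measure residuals by

$$s_j(v):=\Big(\sum_{\mathbf a\in\mathcal V_j}\|P_{V_j^{\mathbf a}}v\|_A^2\Big)^{1/2},\qquad s_j:=s_j(e_{j-1}).$$

By construction, $A(e_j,\delta_j)=0$. For $j\ge1$, we have $A(e_{j-1},\rho_j)=s_j^2$, and $\|\rho_j\|_A^2\le(d+1)s_j^2$ because each element lies in $d+1$ patches. Hence, as in [11],

$$\|e_j\|_A^2=\|e_{j-1}\|_A^2-\eta_j^2\quad(j\ge0),\qquad \eta_j^2=\lambda_js_j^2\ge\frac{s_j^2}{d+1}\quad(j\ge1). \tag{4.1}$$

Summing the first identity gives (1.1).

## 5. Main results

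### 5.1. Mesh assumptions

The first assumption is always in force.

*Assumption 5.1* (shape regularity). For all elements of all meshes, the ratio of the diameter to the diameter of the inscribed ball is at most $\kappa_{\mathcal T}$. If $d=1$, the lengths of neighboring elements differ by a factor of at most $\kappa_{\mathcal T}$.

We combine it with one of the following two.

*Assumption 5.2* (refinement strength). There is $C_{\rm ref}>0$ such that $h_j\ge C_{\rm ref}h_{j-1}$ for $1\le j\le J$.

*Assumption 5.3* (number of new elements). We have $d\in\{2,3\}$, and $\#(\mathcal T_j\setminus\mathcal T_{j-1})\le n_*$ for $1\le j\le J$ and some $n_*\ge1$. We then set

$$\mu:=n_*^{2/3}\quad\text{if }d=3,\qquad \mu:=n_*\Big(2+\log\frac{|\Omega|}{\min_{T\in\mathcal T_J}|T|}\Big)\quad\text{if }d=2.$$

All three settings of [11] satisfy Assumption 5.2. For $d\ge2$, the graded setting [11, Assumption 6.3], with one edge bisection per level, satisfies Assumption 5.3 with $n_*$ depending only on $\kappa_{\mathcal T}$.

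### 5.2. Main results

**Theorem 5.4** ($p$-robust error contraction). *Let Assumption 5.1 hold, and let*

- (i) $\Gamma:=J$ *under Assumption 5.2, or*
- (ii) $\Gamma:=\mu\log(2\mu N)$ *under Assumption 5.3.*

*Then, for every $u_J^i\in V_J$,*

$$\|u_J-u_J^{i+1}\|_A^2\le\Big(1-\frac1{C\Gamma}\Big)\|u_J-u_J^i\|_A^2 .$$

*The constant $C$ depends only on $d$, $\kappa_{\mathcal T}$, $\kappa$, and, in case* (i)*, on $C_{\rm ref}$.*

By (1.1), this is equivalent to the next statement, which we prove in section 6.

**Theorem 5.5** ($p$-robust two-sided bound on the algebraic error). *In the setting of Theorem 5.4,*

$$\eta^i_{\rm alg}\le\|u_J-u_J^i\|_A\le(C\Gamma)^{1/2}\eta^i_{\rm alg}.$$

**Theorem 5.6** (lower bounds). *Let $d=2$, $p=1$, and $\Omega=\{0<x_2<x_1<1\}$.*

(i) *For every $s\in(0,1)$, there is a scalar coefficient $\mathcal K$, taking two values, with the following property. There are hierarchies with arbitrarily large $J$, and iterates $u_J^i\ne u_J$, such that*

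$$\|u_J-u_J^{i+1}\|_A^2\ge(1-J^{-s})\|u_J-u_J^i\|_A^2,\quad\text{that is,}\quad\|u_J-u_J^i\|_A\ge J^{s/2}\eta^i_{\rm alg}. \tag{5.1}$$

*The hierarchies arise by newest vertex bisection from a fixed uniform mesh, and satisfy Assumptions 5.1 and 5.2 with absolute constants.*

(ii) *For some absolute constant $s>0$, the same holds with $\mathcal K=I$ and exactly one edge bisection per level.*

### 5.3. Additional results

**Corollary 5.7** (one bisection per level). *Let Assumption 5.1 hold, and let each mesh arise from the previous one by bisecting one edge. If $d=3$, Theorems 5.4 and 5.5 hold with $\Gamma=\log(\#\mathcal T_0+J)$. If $d=2$ and $|T|\ge N^{-b}|\Omega|$ for all $T\in\mathcal T_J$, they hold with $\Gamma=\log^2(2N)$ and a constant that also depends on $b$.*

*Proof.* Use case (ii), where $n_*$ is bounded in terms of $\kappa_{\mathcal T}$ and $N\le\#\mathcal T_0+n_*J$. ∎

**Corollary 5.8** (adaptive number of smoothing steps). *Suppose that $\nu_j\ge1$ smoothing steps with line search are made on level $j$, for instance as in* [11, Definition 7.1]*. Then Theorem 5.4 holds with $\Gamma=\sum_j\nu_j$ in case* (i)*, and with unchanged $\Gamma$ in case* (ii)*.*

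*Proof.* Apply Theorem 5.4 to the hierarchy in which level $j$ is listed $\nu_j$ times. ∎

*Remark 5.9* (role of quasi-uniformity). The problem in Theorem 5.6(ii) is $H^2$-regular. Quasi-uniformity therefore cannot be dropped from the $J$-independent case of [11, Theorem 6.5].

## 6. Proof of Theorem 5.5

The first inequality follows from (1.1). For the second, $\lesssim$ hides constants with the dependencies stated in Theorem 5.4.

### 6.1. Properties of one smoothing step

We use the decomposition of Schöberl et al. [14, Theorem 2.1]. Every $\varphi\in V_j$ can be written as $\varphi=\varphi^1+\sum_{\mathbf a}\varphi_{\mathbf a}$, with $\varphi^1\in\mathbb P_1(\mathcal T_j)\cap H_0^1(\Omega)$ and $\varphi_{\mathbf a}\in V_j^{\mathbf a}$, such that

$$\|\nabla\varphi^1\|^2+\sum_{\mathbf a}\|\nabla\varphi_{\mathbf a}\|^2\lesssim\|\nabla\varphi\|^2 \tag{6.1}$$

uniformly in $p_j$. For $d=1$, one takes the nodal interpolant and the element bubbles.

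**Lemma 6.1** (residuals and corrections). *For $v\in H_0^1(\Omega)$ and $\varphi\in V_j$,*

$$|A(v,\varphi)|\lesssim s_j(v)\big(\|\nabla\varphi\|+\|h_j^{-1}\varphi\|\big). \tag{6.2}$$

*Moreover, for $j\ge1$,*

$$s_j\|h_j^{-1}\delta_j\|\lesssim\eta_j^2. \tag{6.3}$$

*Proof.* The Friedrichs inequality on patches and their finite overlap give $\|h_j^{-1}\sum\varphi_{\mathbf a}\|^2\lesssim\sum\|\nabla\varphi_{\mathbf a}\|^2$ for any $\varphi_{\mathbf a}\in V_j^{\mathbf a}$. In particular, $\|h_j^{-1}\rho_j\|\lesssim s_j$, and (6.3) follows from $\eta_j^2=\lambda_js_j^2$. For the decomposition (6.1), the same inequality yields

$$\sum_{\mathbf a}\|\nabla(\varphi^1(\mathbf a)\psi_{\mathbf a})\|^2\lesssim\|h_j^{-1}\varphi^1\|^2\lesssim\|\nabla\varphi\|^2+\|h_j^{-1}\varphi\|^2.$$

Since $A(v,\varphi)=\sum_{\mathbf a}A(P_{V_j^{\mathbf a}}v,\varphi_{\mathbf a}+\varphi^1(\mathbf a)\psi_{\mathbf a})$, the Cauchy–Schwarz inequality gives (6.2). ∎

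Let $I_j:H_0^1(\Omega)\to\mathbb P_1(\mathcal T_j)\cap H_0^1(\Omega)$, $j<J$, be the Scott–Zhang operators [15], and let $I_J$ be the identity. Then

$$\|\nabla I_jv\|+\|h_j^{-1}(v-I_jv)\|\lesssim\|\nabla v\|. \tag{6.4}$$

For any levels $0\le k_1<\dots<k_L=J$, put

$$y_l:=e_{k_l-1},\qquad v:=y_1,\qquad v_1:=I_{k_1}v,\qquad v_l:=(I_{k_l}-I_{k_{l-1}})v\quad(l\ge2).$$

Then $v_l\in V_{k_l}$ and $\sum_lv_l=v$. Summation by parts gives

$$\|v\|_A^2=\sum_{l=1}^LA(y_l,v_l)+\sum_{l=1}^{L-1}A(y_l-y_{l+1},v-I_{k_l}v). \tag{6.5}$$

### 6.2. Proof under the refinement strength assumption

Select all levels, $k_l=l-1$, so that $v=e$ and $y_l-y_{l+1}=\delta_{l-1}$. We have $A(y_1,v_1)=A(\delta_0,v_1)$. For $l\ge2$, Assumption 5.2 and (6.4) give $\|\nabla v_l\|+\|h_{l-1}^{-1}v_l\|\lesssim\|e\|_A$. By (6.2), (6.4), and (4.1), the $l$th term of either sum in (6.5) is thus at most $C\eta_{l-1}\|e\|_A$. Therefore

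$$\|e\|_A\lesssim\sum_{j=0}^J\eta_j\le(J+1)^{1/2}\eta.\qquad∎$$

### 6.3. Proof under the assumption on the number of new elements

The first lemma follows the use of Sobolev embeddings by Bank and Scott [1].

**Lemma 6.2** (growth of the weighted norm). *Under Assumption 5.3, for $j\le k$ and $\varphi\in H_0^1(\Omega)$,*

$$\|h_k^{-1}\varphi\|^2\lesssim\|h_j^{-1}\varphi\|^2+\mu(k-j)\|\nabla\varphi\|^2,\qquad\|h_k^{-1}\varphi\|^2\lesssim\mu N\|\nabla\varphi\|^2. \tag{6.6}$$

*Proof.* Let $\mathcal S\subset\mathcal T_k$. If $d=3$, two applications of Hölder's inequality give

$$\sum_{T\in\mathcal S}h_T^{-2}\|\varphi\|_T^2\lesssim\sum_{T\in\mathcal S}\|\varphi\|_{L^6(T)}^2\le(\#\mathcal S)^{2/3}\|\varphi\|^2_{L^6(\Omega)}\lesssim(\#\mathcal S)^{2/3}\|\nabla\varphi\|^2.$$

If $d=2$, then $\|\varphi\|_{L^q(\Omega)}^2\lesssim q|\Omega|^{2/q}\|\nabla\varphi\|^2$ for $q\ge2$; see [6, section 7.8]. With $q=2+\log(|\Omega|/|T|)$, we get

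$$h_T^{-2}\|\varphi\|_T^2\lesssim|T|^{-2/q}\|\varphi\|^2_{L^q(\Omega)}\lesssim q\|\nabla\varphi\|^2.$$

In both cases, sum over $\mathcal S=\mathcal T_k\setminus\mathcal T_j$, which has at most $n_*(k-j)$ elements, or over $\mathcal S=\mathcal T_k$. ∎

The next lemma lets us treat many levels as one. Its first estimate has the form of Halperin's inequality for products of projections [7], with a constant independent of the number of factors.

**Lemma 6.3** (a block of levels). *Let $0\le k'<k\le J$ satisfy $s_j\ge s_k/2$ for all $k'<j\le k$, and put $D^2:=\sum_{k'<j\le k}\eta_j^2$. Under Assumption 5.3, for $v\in V_J$,*

$$\|e_{k'}-e_{k-1}\|_A\lesssim\mu^{1/2}D,\qquad|A(e_{k-1},(I_k-I_{k'})v)|\lesssim\mu^{1/2}D\|v\|_A.$$

*Proof.* By (4.1), $(k-k')s_k^2\lesssim D^2$. Hence (6.2) and (6.6) give

$$|A(e_{k-1},\varphi)|\lesssim\mu^{1/2}D\|\varphi\|_A+s_k\|h_{k'}^{-1}\varphi\|\qquad\forall\varphi\in V_k. \tag{6.7}$$

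For $\varphi=(I_k-I_{k'})v$, we have $\|\varphi\|_A+\|h_{k'}^{-1}\varphi\|\lesssim\|v\|_A$ by (6.4). This proves the second estimate.

Next let $\sigma:=e_{k'}-e_{k-1}=\sum_{k'<j<k}\delta_j$. By (6.3),

$$s_k\|h_{k'}^{-1}\sigma\|\le2\sum_{k'<j<k}s_j\|h_j^{-1}\delta_j\|\lesssim D^2.$$

Using (4.1) and (6.7), we find

$$\|\sigma\|_A^2=\|e_{k'}\|_A^2-\|e_{k-1}\|_A^2-2A(e_{k-1},\sigma)\lesssim D^2+\mu^{1/2}D\|\sigma\|_A.$$

Since $\mu\ge1$, the first estimate follows. ∎

*Proof of Theorem 5.5 under Assumption 5.3.* We select levels backward, starting from $k=J$. We stop if $k=0$ or $s_k^2\le\eta^2/(\mu N)$. Otherwise, the next level is the largest $k'\in\{1,\dots,k-1\}$ with $s_{k'}<s_k/2$, or $k'=0$ if there is none. Since $s_J^2\le(d+1)\eta^2$, this produces levels $k_1<\dots<k_L=J$ with $L\lesssim\log(2\mu N)$.

Consider (6.5) for these levels. If $k_1=0$, then $A(y_1,v_1)=A(\delta_0,v_1)\lesssim\eta\|v\|_A$. If $k_1>0$, the same bound follows from (6.2), the second estimate in (6.6), and the stopping rule.

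Lemma 6.3 applies to each pair $(k_l,k_{l+1})$, with numbers $D_l$ that satisfy $\sum_lD_l^2\le\eta^2$. It gives

$$|A(y_{l+1},v_{l+1})|\lesssim\mu^{1/2}D_l\|v\|_A,\qquad\|y_l-y_{l+1}\|_A\lesssim\eta_{k_l}+\mu^{1/2}D_l.$$

Thus $\|v\|_A\lesssim\eta+\sum_{l<L}(\eta_{k_l}+\mu^{1/2}D_l)\lesssim(\mu L)^{1/2}\eta$. Finally, $\|e\|_A^2\le\|v\|_A^2+\eta^2$ by (4.1). ∎

## 7. Proof of Theorem 5.6

In this section, $\Omega$ is the triangle of Theorem 5.6, $p=1$, and $\mathcal K$ is scalar. Every $e\in V_J$ is the error of some iterate, so it suffices to find $e\ne0$ with $\|e\|_A^2\ge J^s\eta^2$.

### 7.1. Bisection meshes defined by size functions

Let $h_*:=10^{-3}$. A *size function* is a $\frac12$-Lipschitz function $H:\overline\Omega\to(0,h_*]$ that equals $h_*$ within distance $1/10$ of $\partial\Omega$. Starting from the single triangle $\Omega$, we bisect a triangle at the midpoint $x_E$ of its hypotenuse $E$ whenever $|E|>H(x_E)$. This is newest vertex bisection, and all triangles are right isosceles. We call the result $\mathcal T(H)$. Similar refinement rules are used in terrain rendering [10].

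The hypotenuse $E'$ of the parent triangle satisfies $|E'|=\sqrt2|E|$ and $|x_{E'}-x_E|=|E|/2$. Hence $|E|>H(x_E)$ implies $|E'|>H(x_{E'})$. By induction, all triangles with hypotenuse $E$ are then created and bisected. So $\mathcal T(H)$ is matching, and $x_E$ is one of its vertices if and only if $|E|>H(x_E)$. Applying the rule to an element and to its parent gives

$$\tfrac12H\le h_T\le\tfrac43H\quad\text{on each }T\in\mathcal T(H). \tag{7.1}$$

If $H'\le H$, then $\mathcal T(H')$ refines $\mathcal T(H)$. The new vertices lie in $\{H'<H\}$, hence inside $\Omega$. They can be inserted one at a time, in order of decreasing $|E|$, through matching meshes.

We use three further facts.

*Idle levels.* The angle at the origin is never split. The element containing it has its hypotenuse and all its vertices on $\partial\Omega$. Bisecting this element keeps the mesh matching and changes neither $V_j$ nor the nonzero patch spaces. We call this an idle level. It can be repeated at will and does not interfere with the refinements above.

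*Maximum principle.* There are no obtuse angles and $\mathcal K$ is scalar, so $A(\psi_{\mathbf a},\psi_{\mathbf b})\le0$ for $\mathbf a\ne\mathbf b$. The discrete maximum principle therefore holds.

*Logarithmic Hardy inequality.* For $y\in\Omega$, $0<r<1$, and $\varphi\in H_0^1(\Omega)$,

$$\Big\|\frac{\varphi}{|x-y|+r}\Big\|\le\log\frac4r\,\Big\|\frac{\varphi}{|x-y|\log(4/|x-y|)}\Big\|\le2\log\frac4r\,\|\nabla\varphi\|. \tag{7.2}$$

The first inequality is pointwise, and the second is the classical Hardy–Leray inequality.

### 7.2. From a model trajectory to the solver

Let $h_*=H_0\ge H_1\ge\dots\ge H_m$ be size functions with $H_t\ge\gamma H_{t-1}$ for some $\gamma>0$. Put $U_t:=\mathbb P_1(\mathcal T(H_t))\cap H_0^1(\Omega)$. The passage from $H_{t-1}$ to $H_t$ is *stage* $t$. A *basic hierarchy* consists either of the distinct meshes $\mathcal T(H_t)$, or of the meshes obtained by inserting the new vertices of each stage one at a time.

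**Lemma 7.1** (realization of a model trajectory). *Let a basic hierarchy have at most $R$ levels. Suppose that functions $\zeta_t\in U_t$, linear forms $f_t$ on $U_m$, and numbers $b_t,\omega\ge0$ satisfy, for $1\le t\le m$,*

$$\sum_t\|\zeta_t\|_A^2=1,\qquad\sum_t\|H_t^{-1}\zeta_t\|\le R^{1/2}, \tag{7.3}$$

$$f_t=A(\zeta_t,\cdot)\ \text{ on }U_{t-1},\qquad f_{t'}(\zeta_t)=0\ \text{ for }t'\le t, \tag{7.4}$$

$$\Big|\sum_{t'\le t}f_{t'}(\varphi)\Big|\le b_t\|\varphi\|_A+\omega\|H_t^{-1}\varphi\|\qquad\forall\varphi\in U_t. \tag{7.5}$$

*Put $B:=1+\sum_tb_t^2$. If $\omega R^{1/2}\le c_0$, one can insert idle levels and find $e\in V_J=U_m$ such that*

$$\eta^2\le CB,\qquad J\le CBR,\qquad\|e\|_A\ge\tfrac12\Big\|\sum_t\zeta_t\Big\|_A-C.$$

*The constants $c_0>0$ and $C$ depend only on $\kappa$ and $\gamma$.*

*Proof. Step 1 (the model trajectory).* Define $\tilde y_0\in U_m$ by $A(\tilde y_0,\cdot)=\sum_t\big(A(\zeta_t,\cdot)-f_t\big)$, and set $\tilde y_t:=\tilde y_{t-1}-\zeta_t$. By (7.4),

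$$A(\tilde y_t,\varphi)=-\sum_{t'\le t}f_{t'}(\varphi)\qquad\forall\varphi\in U_t. \tag{7.6}$$

Thus $\tilde y_0\perp U_0$ and $\tilde y_t\perp\zeta_t$. It follows that $\|\tilde y_t\|_A^2=\|\tilde y_{t-1}\|_A^2-\|\zeta_t\|_A^2$, and hence $\|\sum_t\zeta_t\|_A=\|\tilde y_0-\tilde y_m\|_A\le2\|\tilde y_0\|_A$.

*Step 2 (the hierarchy and the error).* Put $\tau:=R^{-1/2}$. We start with $e=\tilde y_0$, so that $\delta_0=0$, and complete the construction while running the cycle, according to two rules.

At a nonidle level $j\ge1$, choose $z_j\in V_j$ with $z_j\perp V_{j-1}$ and $\|z_j\|_A=1$. By (6.2) and (6.4), $1=A(z_j,z_j-I_{j-1}z_j)\le C_1s_j(z_j)$. We add $\pm C_1\tau z_j$ to $e$. By the parallelogram law, one of the two signs gives $s_j\ge\tau$, and we take it. No correction or residual on an earlier level is affected.

At the end of stage $t$, when the space $U_t$ has been reached, we append idle levels as long as the last level $j$ has $s_j(e_j)\ge\tau$. Each of them reduces the squared error by at least $\tau^2/3$, so there are finitely many. We count them as part of stage $t$.

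The $z_j$ are mutually orthogonal, so the final $e$ satisfies $\|e-\tilde y_0\|_A\le C_1$. With Step 1, this proves the bound on $\|e\|_A$. Since $s_j\ge\tau$ for all $j\ge1$, (4.1) gives $J\le3R\eta^2$. It remains to bound $\eta$.

*Step 3 (one stage).* Let $y_0:=e$, and let $y_t$ be the error after stage $t$. Put $\sigma_t:=y_{t-1}-y_t\in U_t$ and $D_t^2:=\|y_{t-1}\|_A^2-\|y_t\|_A^2$, so that $\sum_tD_t^2=\eta^2$. On the levels of stage $t$ we have $h_j\lesssim H_t$. Thus (6.3) gives the first of the bounds

$$\tau\|H_t^{-1}\sigma_t\|\lesssim D_t^2,\qquad|A(y_t,\varphi)|\lesssim\tau\|H_t^{-1}\varphi\|\quad\forall\varphi\in U_t. \tag{7.7}$$

The second follows from the rule for idle levels, (6.2), and an inverse inequality. Consequently, $\|\sigma_t\|_A^2=D_t^2-2A(y_t,\sigma_t)\lesssim D_t^2$.

*Step 4 (comparison).* Expanding the squares gives

$$\|y_t-\tilde y_t\|_A^2-\|y_{t-1}-\tilde y_{t-1}\|_A^2=-D_t^2-\|\zeta_t\|_A^2+2A(\sigma_t,\zeta_t)+2A(\sigma_t,\tilde y_t)+2A(y_t,\zeta_t).$$

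We sum over $t$ and use (7.3), (7.5), (7.6), and Step 3 to obtain

$$\eta^2\lesssim1+\sum_tD_t(\|\zeta_t\|_A+b_t)+\frac\omega\tau\eta^2+\tau\sum_t\|H_t^{-1}\zeta_t\|\lesssim1+B^{1/2}\eta+\omega R^{1/2}\eta^2.$$

For small $c_0$, this implies $\eta^2\lesssim B$. ∎

In both examples, the $\zeta_t$ come from a function $g\in U_m$ and subspaces $H_0^1(\Omega)=W_0\supset W_1\supset\dots\supset W_m$. Write $\mathcal E(Z):=\|P_Zg\|_A^2$ and

$$\xi_t:=P_{U_t\cap W_t}g-P_{U_{t-1}\cap W_t}g.$$

Then $\xi_t\in U_t\cap W_t$, $\xi_t\perp U_{t-1}\cap W_t$, and

$$\|\xi_t\|_A^2=A(g,\xi_t)=\mathcal E(U_t\cap W_t)-\mathcal E(U_{t-1}\cap W_t). \tag{7.8}$$

For a set $\mathcal I$ of stages, let $S:=\sum_{t\in\mathcal I}\|\xi_t\|_A^2$. We take $\zeta_t:=S^{-1/2}\xi_t$ for $t\in\mathcal I$, and $\zeta_t:=0$, $f_t:=0$ otherwise. Testing with $g$ gives

$$\Big\|\sum_t\zeta_t\Big\|_A\ge S^{1/2}/\|g\|_A. \tag{7.9}$$

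Our task is therefore to make $S$ much larger than $\|g\|_A^2$.

### 7.3. Proof of Theorem 5.6(i)

*Step 1 (the coefficient).* Let $\theta\in(0,1/4)$ be a small absolute constant, fixed in Step 3. Let $w$ be large, depending on $s$. Let $r_0$ be a power of two with $r_0\exp(w)\le1/100$, and put $r_k:=8^{-k}r_0$.

Consider the infinite binary tree. Its root has center $(3/4,1/4)$, and the children of a node $Q$ of depth $k$ have centers $c_Q\pm(r_k/2,0)$. To $Q$ we associate the square $\square_Q:=\{|x-c_Q|_\infty\le r_k\}$ and its *coat* $\{r_k<|x-c_Q|_\infty<(1+\theta)r_k\}$. We set $\kappa:=w^2/\theta$, and let $\mathcal K:=\kappa^{-1}$ on all coats and $\mathcal K:=1$ elsewhere. Hidden constants may depend on $w$, except in Step 3.

*Step 2 (the meshes).* Fix a large $n$. Call the nodes of depth $n$ leaves, and number them from left to right, with centers $c^{(1)},\dots,c^{(2^n)}$. For $0\le q<2^n$, let $Q_0,\dots,Q_n$ be the path from the root to leaf $q+1$. Let $F_q$ be the union of the squares of those siblings of $Q_1,\dots,Q_n$ that lie to the left of this path. Thus $F_q$ consists of at most one square of each depth, increases with $q$, and contains the squares of leaves $1,\dots,q$. The functions

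$$\widehat H_q(x):=\min\Big\{h_*,\ \frac{\operatorname{dist}(x,F_q)}{100},\ \frac{|x-c^{(q+1)}|+r_n}{100}\Big\}$$

decrease with $q$.

Let $\nu\lesssim n$ be the smallest integer with $2^{-\nu}h_*\le\theta r_n/100$. For $q=0,\dots,2^n-1$, *round* $q$ consists of $\nu$ stages with

$$H_t:=\max\{H_{t-1}/2,\widehat H_q\},\qquad W_t:=\{\varphi\in H_0^1(\Omega):\varphi=0\text{ on }F_q\}.$$

So $\gamma=1/2$ and $m\lesssim n2^n$. At the end of round $q$,

$$\widehat H_q\le H_t\le\max\{\widehat H_q,\theta r_n/100\}. \tag{7.10}$$

At that point, the elements meeting $\square_{Q_k}$ have diameter at most $r_k/16$, so each lies in a cell of the grid $(r_k/2)\mathbb Z^2$. Hence $\square_{Q_k}$ is a union of elements, and $\mathbf a_k:=c_{Q_k}+(0,r_k/2)$ is a vertex. In particular, $F_{q+1}$ is a union of elements before round $q+1$ starts.

We let $\mathcal I$ contain all stages, and define $g\in U_m$ by $A(g,\varphi)=\varphi(\mathbf a_0)$ for $\varphi\in U_m$.

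*Step 3 (the Green function along the path).* Let $t$ be the last stage of round $q$, and put $Z:=U_t\cap W_t$ and $c:=c^{(q+1)}$. Define $G(\cdot,\mathbf a)\in Z$ by $A(G(\cdot,\mathbf a),\varphi)=\varphi(\mathbf a)$ for $\varphi\in Z$. We claim that, with absolute constants,

$$|\varphi(\mathbf a_{k+1})-\varphi(\mathbf a_k)|\lesssim\|\varphi\|_A\quad\forall\varphi\in Z,\qquad G(\mathbf a_k,\mathbf a_k)\gtrsim w\qquad(0\le k<n). \tag{7.11}$$

The segment $[\mathbf a_k,\mathbf a_{k+1}]$ has distance at least $r_k/32$ from $F_q$ and from $c$. Indeed, it stays at least $r_k/16$ above the line of centers, while squares of depth $k+2$ or more reach at most $r_k/64$ above that line. The sibling of $Q_{k+1}$ is at distance at least $3r_k/8$, and the remaining squares of $F_q$ lie outside $\square_{Q_k}$.

By (7.1) and (7.10), the elements meeting this segment have diameter comparable to $r_k$. They lie in $\square_{Q_k}$, where the coats have total area $\lesssim\theta r_k^2$. We fix $\theta$ so small that the mean of $\mathcal K$ on each of these elements is at least $1/2$. Since $\nabla\varphi$ is constant on elements, $|\nabla\varphi|\lesssim r_k^{-1}\|\varphi\|_A$ along the segment. This proves the first claim.

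For the second, let

$$\Lambda(x):=\Big(1-\frac1w\Big|\log\frac{\max\{|x-c|,r_n\}}{r_k}\Big|\Big)_+ .$$

Define a cutoff $\chi$ as follows. Around each square of $F_q$, say of depth $l$, it vanishes up to $\ell^\infty$-distance $\theta r_l/3$ and rises linearly to $1$ at distance $2\theta r_l/3$. Elsewhere it equals $1$. The nodal interpolant $\Phi$ of $\Lambda\chi$ belongs to $Z$ and satisfies $\Phi(\mathbf a_k)\ge1/2$. On an element $T$,

$$|\nabla\Phi|\lesssim\operatorname{Lip}(\Lambda|_T)+(\max\nolimits_T\Lambda)\operatorname{Lip}(\chi|_T).$$

Since $h_T\le(|x-c|+r_n)/75$ on $T$, the first term is $\lesssim w^{-1}(|x-c|+r_n)^{-1}$. It is nonzero on only $O(w)$ dyadic ranges of $|x-c|+r_n$, so it contributes $O(1/w)$ to $\|\Phi\|_A^2$.

By (7.10), every element on which $\chi$ is not constant lies inside the corresponding coat, where $\mathcal K=\kappa^{-1}$. One coat thus contributes $\lesssim\kappa^{-1}\theta r_l^2(\theta r_l)^{-2}=w^{-2}$. The coat of the square of depth $l$ is at distance comparable to $r_l$ from $c$, so only $O(w)$ of these coats meet the support of $\Lambda$. Hence $\|\Phi\|_A^2\lesssim1/w$, and $G(\mathbf a_k,\mathbf a_k)\ge\Phi(\mathbf a_k)^2/\|\Phi\|_A^2\gtrsim w$.

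We now apply (7.11) to $\varphi=G(\cdot,\mathbf a_k)$, whose norm is $G(\mathbf a_k,\mathbf a_k)^{1/2}$. This gives

$$G(\mathbf a_{k+1},\mathbf a_k)\ge\beta\,G(\mathbf a_k,\mathbf a_k),\qquad\beta:=1-C_2w^{-1/2},$$

with an absolute constant $C_2$. The function $G(\cdot,\mathbf a_0)-G(\mathbf a_k,\mathbf a_0)G(\cdot,\mathbf a_k)/G(\mathbf a_k,\mathbf a_k)$ vanishes on $\partial\Omega\cup F_q\cup\{\mathbf a_k\}$ and is discretely superharmonic at all other vertices. By the maximum principle it is nonnegative. Evaluating it at $\mathbf a_{k+1}$ and iterating, we find

$$G(\mathbf a_n,\mathbf a_0)\ge\beta^nG(\mathbf a_0,\mathbf a_0)\gtrsim\beta^n. \tag{7.12}$$

We fix $w$ so large that $\beta>0$ and $2\beta^2>2^s$.

*Step 4 (lower bound on $S$).* The elements at $\mathbf a_n$ have size comparable to $r_n$, so an inverse inequality and (7.2) give $G(\mathbf a_n,\mathbf a_n)\lesssim n^2$. The same argument at $\mathbf a_0$ on the last mesh gives $\|g\|_A\lesssim1$. By (7.8),

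$$S\ge-\|g\|_A^2+\sum_t\big[\mathcal E(U_{t-1}\cap W_{t-1})-\mathcal E(U_{t-1}\cap W_t)\big],$$

and all brackets are nonnegative. For the first stage of round $q+1$, the bracket equals $\|u-u'\|_A^2$. Here $u=G(\cdot,\mathbf a_0)$, and $u'$ is its projection onto the functions of $Z$ that vanish on $F_{q+1}$. Since $\mathbf a_n\in F_{q+1}$, the bracket is at least $u(\mathbf a_n)^2/G(\mathbf a_n,\mathbf a_n)$. There are $2^n-1$ such stages, so (7.12) yields, for large $n$,

$$S\gtrsim n^{-2}(2\beta^2)^n. \tag{7.13}$$

*Step 5 (the hypotheses of Lemma 7.1).* Let $t$ belong to round $q$, and let $\square_Q$ be one of the squares forming $F_q$, of depth $l$. Since $\zeta_t$ vanishes on it,

$$\|\zeta_t/\operatorname{dist}(\cdot,\square_Q)\|_{\Omega\setminus\square_Q}\lesssim n\|\nabla\zeta_t\|.$$

This follows from the one-dimensional Hardy inequality on rays from $c_Q$ in the region $|x-c_Q|_\infty<2r_l$, and from (7.2) outside it. We sum over the at most $n$ squares and use $H_t\ge\widehat H_q$ and (7.2) again. This gives $\|H_t^{-1}\zeta_t\|^2\lesssim n^3\|\zeta_t\|_A^2$. Thus (7.3) holds with $R:=Cn^42^n$, which also bounds the number of distinct meshes $\mathcal T(H_t)$.

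Let $\Pi_t:U_m\to U_{t-1}$ be the following projector of Scott–Zhang type. Its value at an interior vertex $\mathbf a$ is that of the $L^2$-projection onto affine functions on one element containing $\mathbf a$. This element is chosen inside $F_q$ if $\mathbf a\in F_q$. Then $\Pi_t$ is $H^1$-stable and maps $U_m\cap W_t$ into $U_{t-1}\cap W_t$. Hence $f_t:=A(\zeta_t,\Pi_t\,\cdot)$ satisfies (7.4), and $|f_t(\varphi)|\lesssim\|\zeta_t\|_A\|\varphi\|_A$.

Moreover, $\zeta_t$ is orthogonal to the hat functions of $U_{t-1}$ at vertices outside $F_q$. Therefore

$$|f_t(\varphi)|\lesssim\|\zeta_t\|_A\Big(\sum_{\mathbf a\in F_q}(\Pi_t\varphi)(\mathbf a)^2\Big)^{1/2}\lesssim\|H_{t-1}^{-1}\varphi\|_{F_q}.$$

On $F_q$, the size function is halved at stage $t$ and at every later stage. Thus $|f_{t'}(\varphi)|\lesssim2^{t'-t}\|H_t^{-1}\varphi\|$ for $t'\le t$. We use this bound for $t'\le t-2n$ and the $H^1$ bound for the other $t'$. Then (7.5) holds with

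$$\omega=C4^{-n},\qquad b_t=C\sum_{t-2n<t'\le t}\|\zeta_{t'}\|_A .$$

So $B\lesssim n^2$ and $\omega R^{1/2}\to0$.

For large $n$, Lemma 7.1, (7.9), and (7.13) now give

$$J\lesssim n^62^n,\qquad\|e\|_A^2\gtrsim n^{-4}(2\beta^2)^n\eta^2.$$

Since $2\beta^2>2^s$, (5.1) follows for large $n$. Assumption 5.2 holds with $C_{\rm ref}=3/16$ by (7.1), and Theorem 5.5 shows that $J\to\infty$. ∎

### 7.4. Proof of Theorem 5.6(ii)

Now $\mathcal K=I$. The coats are replaced by long annuli, whose discrete electrical resistance increases under refinement. We use elementary facts on resistor networks; see [4].

*Step 1 (the meshes).* Fix a large $n$, and put $L:=1000^n$, $L_k:=2^kL$, and $M:=12^nL^2$. Define radii by

$$\bar r_0:=1/100,\qquad r_k:=\bar r_k\exp(-L_k),\qquad\bar r_{k+1}:=r_k/64.$$

Consider the ternary tree of depth $n$. Its root $\emptyset$ has center $(3/4,1/4)$. The children of a node $Q$ of depth $k$ have centers $c_Q$ and $c_Q\pm(r_k/8,0)$, and its parent is denoted by $Q^-$. Let

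$$O_Q:=\{r_k\le|x-c_Q|\le\bar r_k\},\qquad O_Q^+:=\{r_k/2<|x-c_Q|<2\bar r_k\},\qquad B_Q:=B(c_Q,r_k/8).$$

The sets $O_Q^+$ are pairwise disjoint. Let $\ell_Q(\varphi)$ be the mean of $\varphi$ on $B_Q$, and put $\ell_{\emptyset^-}:=0$. With $X$ the set of centers of the leaves, define

$$H^0:=\min\{h_*,(\operatorname{dist}(\cdot,X)+r_n)/100\}.$$

On $O_Q$, we have $|x-c_Q|/200\le H^0\le|x-c_Q|/50$. For $H\le H^0$, the elements of $\mathcal T(H)$ meeting $O_Q$ therefore lie in $O_Q^+$.

Let $\varepsilon\in(0,1/2)$ be an absolute constant, fixed in Step 2. We use two operations on a size function $H\le H^0$.

- To *anchor* a leaf $Q$, replace $H$ by $\min\{H,\ r_nM^{-1/2}+\frac12\operatorname{dist}(\cdot,B_Q)\}$. This changes $H$ only in $B(c_Q,r_n/4)$.
- To *resolve* a node $Q$, replace $H$ by $\min\{H,\ \varepsilon H^0+\frac14\operatorname{dist}(\cdot,O_Q)\}$. This changes $H$ only where $\operatorname{dist}(\cdot,O_Q)<4H^0$, hence only in $O_Q^+$.

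To *process* $Q$, we anchor it if it is a leaf, and otherwise process its three children in turn. After that, we resolve $Q$ unless it is the root.

We pass from $h_*$ to $H^0$ and then process the root. Each resolution is one stage, and these stages form $\mathcal I$. The initial passage and the anchorings are split into stages $H_t=\max\{H_{t-1}/2,\text{target}\}$. Thus $\gamma=\varepsilon$.

Let $W_t$ be the common kernel of the $\ell_Q$ over the leaves whose anchoring is complete before stage $t$. Define $g\in U_m$ by $A(g,\cdot)=\ell_\emptyset$. We take the basic hierarchy with one bisection per level.

*Step 2 (the resistance of an annulus).* On any of the meshes $\mathcal T(H_t)$ with $H_t\le H^0$, let $\chi_Q$ be the discrete function of least energy that equals $1$ at the vertices with $|x-c_Q|\le r_k$ and $0$ at those with $|x-c_Q|\ge\bar r_k$. Put $\varrho_Q:=\|\nabla\chi_Q\|^{-2}$. The gradient of $\chi_Q$ is supported on the elements meeting $O_Q$. So the $\chi_Q$ are mutually orthogonal, and $\varrho_Q$ changes only when $Q$ is resolved, say from $\varrho_Q^0$ to $\varrho_Q^1$. We claim that

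$$L_k\lesssim\varrho_Q^0\le\varrho_Q^1\lesssim L_k,\qquad\varrho_Q^1-\varrho_Q^0\gtrsim L_k. \tag{7.14}$$

Let $L':=L_k+\log4$ and $u:=\log(2\bar r_k/|x-c_Q|)/L'$. This function is harmonic in $O_Q^+$ and has the same boundary values as $\chi_Q$. Hence

$$\|\nabla\chi_Q\|^2=2\pi/L'+\|\nabla(\chi_Q-u)\|_{O_Q^+}^2 .$$

In particular, $\varrho_Q\lesssim L_k$. Before resolution, $\gtrsim L_k$ elements meet $O_Q$, each of diameter comparable to its distance from $c_Q$. By scaling, the squared $L^2$-distance of $\nabla u$ from the constant vectors is $\gtrsim(L')^{-2}$ on each of them. For large $n$, this gives $1/\varrho_Q^0\ge(1+c_1)2\pi/L_k$ with an absolute constant $c_1>0$.

Conversely, the nodal interpolant of $\log(\bar r_k/|x-c_Q|)/L_k$, truncated to $[0,1]$, is admissible. Its gradient is $\lesssim(L_k|x-c_Q|)^{-1}$, so $\varrho_Q^0\gtrsim L_k$. After resolution, the gradient of the interpolation error is $\lesssim\varepsilon(L_k|x-c_Q|)^{-1}$ on the elements inside $O_Q$. The elements meeting $\partial O_Q$ contribute $O(L_k^{-2})$ to the energy. Thus

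$$1/\varrho_Q^1\le(1+C\varepsilon)2\pi/L_k+CL_k^{-2}$$

with $C$ absolute. Fixing $\varepsilon$ with $C\varepsilon\le c_1/2$ proves (7.14).

*Step 3 (reduction to a network).* For every discrete function $\varphi$ on such a mesh,

$$|\ell_Q(\varphi)-\ell_{Q^-}(\varphi)-\varrho_QA(\chi_Q,\varphi)|\lesssim\|\nabla\varphi\|. \tag{7.15}$$

To see this, note that $0\le\chi_Q\le1$ by the maximum principle. The numbers $\varrho_QA(\chi_Q,\psi_{\mathbf a})$ vanish at the unconstrained vertices. They are nonnegative with sum $1$ at the inner constrained vertices, and nonpositive with sum $-1$ at the outer ones. Hence $\varrho_QA(\chi_Q,\varphi)$ is the difference of two convex combinations of nodal values of $\varphi$, taken on elements that meet the inner and the outer circle, respectively.

These elements have sizes comparable to $r_k$ and $\bar r_k$, respectively. By the inverse and Poincaré inequalities, the nodal values differ from $\ell_Q(\varphi)$ and $\ell_{Q^-}(\varphi)$, respectively, by $\lesssim\|\nabla\varphi\|$. For the outer circle of the root, we use the Friedrichs inequality instead. This proves (7.15). In particular, $\|g\|_A^2\lesssim L$.

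Form a network by joining each $Q$ to $Q^-$ with the resistance $\varrho_Q$. The node $\emptyset^-$ and the anchored leaves are grounded. Let $\mathcal E_{\rm net}\le\varrho_\emptyset\lesssim L$ be the effective resistance between the root and the ground. By Thomson's principle, it is the minimum of $\sum_Q\varrho_Q\iota_Q^2$ over the unit flows $\iota$ from the root to the ground, where $\iota_Q$ is the current from $Q$ to $Q^-$.

Let $t\in\mathcal I$ and $U\in\{U_{t-1},U_t\}$. The number $\mathcal E(U\cap W_t)^{1/2}$ is the norm of $\ell_\emptyset$ on $U\cap W_t$. It thus equals the least norm on $U$ of a form $\ell_\emptyset-\sum q_Q\ell_Q$, with real $q_Q$ and the sum taken over the anchored leaves. These forms are exactly the sums $\sum_Q\iota_Q(\ell_Q-\ell_{Q^-})$ with $\iota$ a unit flow. By (7.15) and the orthogonality of the $\chi_Q$, the norm of such a sum differs from $(\sum\varrho_Q\iota_Q^2)^{1/2}$ by at most

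$$C\sum_Q|\iota_Q|\lesssim(3^n/L)^{1/2}\Big(\sum_Q\varrho_Q\iota_Q^2\Big)^{1/2}.$$

Consequently, with the resistances that belong to $U$,

$$|\mathcal E(U\cap W_t)-\mathcal E_{\rm net}|\lesssim(3^nL)^{1/2}. \tag{7.16}$$

*Step 4 (lower bound on $S$).* Let $\Delta_Q$ be the decrease of $\mathcal E_{\rm net}$ during the processing of $Q$, excluding the final resolution of $Q$. Let $\Delta_Q^+$ be the increase caused by that resolution.

Take $Q\ne\emptyset$ of depth $k$. Before it is processed, the branch formed by its edge and its subtree carries no current. In the network without this branch, let $\varrho^{\rm up}$ be the resistance between $Q^-$ and the ground, and let $v$ be the potential at $Q^-$ for a unit current entering at the root. Connecting $Q^-$ to the ground through an additional resistance $Y$ lowers $\mathcal E_{\rm net}$ by $v^2/(\varrho^{\rm up}+Y)$, by the Sherman–Morrison formula.

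Let $\varrho^{\rm down}$ be the resistance from $Q$ to the ground through its processed subtree, which is zero for a leaf. Then

$$\Delta_Q=\frac{v^2}{\varrho^{\rm up}+\varrho_Q^0+\varrho^{\rm down}},\qquad\Delta_Q-\Delta_Q^+=\frac{v^2}{\varrho^{\rm up}+\varrho_Q^1+\varrho^{\rm down}}.$$

The path to $\emptyset^-$ gives $\varrho^{\rm up}\lesssim\sum_{l<k}L_l\le L_k$. The flow that splits equally at each node gives $\varrho^{\rm down}\lesssim\sum_{l>k}3^{k-l}L_l\lesssim L_k$. By (7.14), we conclude that $\Delta_Q^+\ge c_2\Delta_Q\ge0$ with an absolute constant $c_2\in(0,1)$.

If $Q$ is not a leaf, summing over its children $Q'$ gives

$$\Delta_Q=\sum_{Q'}(\Delta_{Q'}-\Delta_{Q'}^+)\le(1-c_2)\sum_{Q'}\Delta_{Q'}.$$

For the root, $\Delta_\emptyset=\varrho_\emptyset^2/(\varrho_\emptyset+\varrho^{\rm down})\gtrsim L$. The sum of $\Delta_Q^+$ over the leaves is therefore $\gtrsim(1-c_2)^{-n}L$. Since $\#\mathcal I\lesssim3^n$, (7.8) and (7.16) give, for large $n$,

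$$S\ge\sum_{Q\neq\emptyset}\Delta_Q^+-C3^n(3^nL)^{1/2}\gtrsim(1-c_2)^{-n}L\gtrsim(1-c_2)^{-n}\|g\|_A^2. \tag{7.17}$$

*Step 5 (the hypotheses of Lemma 7.1).* For $t\in\mathcal I$, which includes $t=m$,

$$H_t^{-2}\lesssim1+\sum_{c\in X}(|x-c|+r_n)^{-2}+Mr_n^{-2}\sum_{Q\text{ anchored}}\mathbf 1_{B(c_Q,r_n/4)}.$$

Since $\log(4/r_n)\lesssim2^nL$, the number of bisections is $\lesssim\int_\Omega H_m^{-2}\lesssim3^nM$. We have $\ell_Q(\zeta_t)=0$ for the anchored leaves. Hence (7.2) and the Poincaré inequality give

$$\|H_t^{-1}\zeta_t\|^2\lesssim(3^n4^nL^2+M)\|\zeta_t\|_A^2\lesssim M\|\zeta_t\|_A^2.$$

So (7.3) holds with $R:=C3^nM$.

For $t\in\mathcal I$, take the functions $\chi_Q\in U_{t-1}$ and set

$$f_t:=\sum_{Q\text{ anchored}}A(\zeta_t,\chi_Q)\,\ell_Q.$$

For leaves $Q$ and $Q'$, the value $\ell_{Q'}(\chi_Q)$ is $1$ if $Q=Q'$ and $0$ otherwise. Thus $\varphi-\sum_{Q\text{ anchored}}\ell_Q(\varphi)\chi_Q\in U_{t-1}\cap W_t$ for every $\varphi\in U_{t-1}$. This gives the first part of (7.4), and the second follows from $\zeta_t\in W_t$.

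For an anchored leaf, $\|\nabla\chi_Q\|\lesssim L^{-1/2}$, and $|\ell_Q(\varphi)|\lesssim M^{-1/2}\|H_t^{-1}\varphi\|$ at all stages $t$ after its anchoring. Hence (7.5) holds with $b_t=0$ and $\omega=C9^n(LM)^{-1/2}$. Therefore $B=1$ and $\omega R^{1/2}\lesssim(243/1000)^{n/2}\to0$.

For large $n$, Lemma 7.1, (7.9), and (7.17) yield

$$J\lesssim(36\cdot10^6)^n,\qquad\|e\|_A^2\gtrsim(1-c_2)^{-n}\eta^2.$$

Every level, idle or not, is one edge bisection. So (5.1) holds for large $n$ whenever $(36\cdot10^6)^s<(1-c_2)^{-1}$. As before, $J\to\infty$ by Theorem 5.5. ∎

## 8. Conclusions and future work

For the solver of [11], the quantity $(1-\alpha^2)^{-1}$ is at most of order $J$ on shape-regular hierarchies with bounded refinement strength, uniformly in the polynomial degrees. No smaller exponent is valid for all coefficients. With one bisection per level, the bound is logarithmic in three dimensions and polylogarithmic on algebraically graded meshes in two dimensions. On general two-dimensional bisection meshes, a power of $J$ can occur even for the Laplacian.

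Our lower bounds concern the worst-case reduction in one cycle, on hierarchies built for this purpose. They do not determine the asymptotic rate over many cycles, nor the behavior on meshes produced by a particular adaptive algorithm. We also leave open the best exponent for a fixed contrast, and whether the logarithm in three dimensions is needed.
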